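# Anytime-Feasible First-Order Optimization at the Optimal Rate via Lazy Polynomial Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Safe Sequential QCQP (SS-QCQP) method of Wang and Fazlyab keeps every iterate feasible, decreases the objective monotonically, and brings the norm of its search direction below $\epsilon$ in $O(\epsilon^{-2})$ first-order evaluations. This paper determines how far that count can be reduced. When the objective and constraints have Lipschitz derivatives of orders $1,\dots,p$ on $\mathbb R^n$, we meet the same stopping test, with feasible and monotone iterates, in
$$O\Big(\min_{1\le j\le p} n^{(j-1)/2}\,\epsilon^{-(j+1)/j}\Big)$$
evaluations of values and gradients. The method needs no Lipschitz constants, and the number of constraints does not enter the bound. On a given problem, the $O(1/k)$ rate of SS-QCQP becomes $O(k^{-2p/(p+1)})$. We then prove that, for every $p$ and every dimension $n\gtrsim\log(1/\epsilon)$, no deterministic first-order method has a better bound, up to a constant factor, uniformly in the number of constraints. Finally, we give a variant that solves only convex QCQPs, queries only feasible points, and finds an approximate KKT point within the same budget.

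## I. INTRODUCTION

An optimizer inside a control loop can be interrupted before it converges. Its current iterate should then satisfy the constraints (*anytime feasibility*) and be better than all earlier iterates (*monotonic descent*). When each evaluation requires simulating a system and differentiating through it, the number of evaluations also matters, and it should not grow with the number of constraints (*scalability*).

Wang and Fazlyab [1] obtain these properties with SS-QCQP. Their search direction $u(x)$ solves a convex quadratically constrained quadratic program (QCQP) and vanishes exactly at Karush–Kuhn–Tucker (KKT) points. Their main theorem states that $\min_{i\le k}\|u(x^{(i)})\|^2=O(1/k)$. It uses only Lipschitz gradients, although the functions in control problems are often much smoother. We ask what the best possible guarantee is for smoother problems when only values and gradients can be evaluated. The answer is governed by
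$$\mathcal N=\mathcal N_p(n,\epsilon):=\min_{1\le j\le p}n^{(j-1)/2}\epsilon^{-(j+1)/j}=\min\{\epsilon^{-2},\ n^{1/2}\epsilon^{-3/2},\ n\,\epsilon^{-4/3},\dots\}.$$

*Our Contribution:* (1) We give a feasible, monotone first-order method that reaches $\|u(x)\|\le\epsilon$ in $O(\mathcal N)$ evaluations, under the Mangasarian–Fromovitz constraint qualification (MFCQ) on a compact sublevel set (Theorem 1). Its subproblems use no evaluations, but they are nonconvex polynomial programs. (2) We prove a matching lower bound, without logarithmic losses, for all deterministic methods, including those that query infeasible points (Theorem 2). Its case $p=1$ shows that the rate in [1] cannot be improved without an additional assumption. (3) For the usual KKT residual, we attain $O(\mathcal N)$ evaluations with convex QCQPs alone, and with all evaluations at feasible points (Theorem 3).

### A. Related Work

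*1) Feasible First-Order Methods:* SS-QCQP descends from the moving balls method [2], and the level-constrained method of [3] also needs $O(\epsilon^{-2})$ gradients. The best exponent we know of for nonconvex inequality constraints is due to Jiang et al. [4]. With Lipschitz Hessians and linearly independent active gradients (LICQ) on a compact sublevel set, they find an $\epsilon$-KKT point in $O(\epsilon^{-7/4})$ operations.

*2) Higher-Order and Lazy Methods:* Nabou and Necoara [5] maintain feasibility using exact higher-order Taylor models. Without constraints, reusing finite-difference Hessians gives $O(n^{1/2}\epsilon^{-3/2})$ gradient evaluations [6], [7]. This was extended to oracles of order $p-1$ in [7] and, by a multi-rate scheme, to order $p-2$ in [8]. Our models apply the same idea to all orders at once. For unconstrained problems with $p=2$, the factor $n^{1/2}$ can be lowered to $n^{1/3}$ [9], [10]. Theorem 2 shows that constraints rule this out.

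*3) Lower Bounds:* The bound $\Omega(\epsilon^{-2})$ for Lipschitz gradients is due to Carmon et al. [11]. Hamaguchi, Marumo and Takeda [12] showed that under convex constraints it survives any amount of smoothness, with the dimension allowed to grow with $1/\epsilon$. This corresponds to the first term of $\mathcal N$. Fixed dimensions, which our lower bound does not cover, are studied in [13]. Our proof uses a resisting oracle that extends a hidden descent path, as in [14], and a hierarchy of localized bumps, a device also used in [10]. Its main new step is to hide such a path inside smooth constraints by means of polynomials that vanish at all earlier queries.

### B. Notation

We write $[m]=\{1,\dots,m\}$, and $\mathcal B(x,r)$ is a closed Euclidean ball. For tensors, $\|\cdot\|$ is the operator norm, $|\cdot|$ is the Frobenius norm, and $T[v]^e$ is the contraction of $T$ with $e$ copies of $v$. A function is *null at $x$* if its value and gradient vanish there. The positive constants $c,C$ may change from line to line.

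## II. BACKGROUND AND PROBLEM STATEMENT

### A. Problem Setup and Assumptions

We study
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g_i(x)\le0,\ \ i\in[m],\tag{OPT}$$
and write $g_0=f$. One *oracle call* at $x$ returns $g_i(x)$ and $\nabla g_i(x)$ for $i=0,\dots,m$. Arithmetic is exact. Given a feasible $x^{(0)}$, let $\mathcal F_0$ be the set of feasible points with $f(x)\le f(x^{(0)})$.

**Assumption 1.**
1. $\nabla^jg_i$ is $L$-Lipschitz for $j\in[p]$ and $i=0,\dots,m$.
2. $\mathcal F_0$ is compact, and $f(x^{(0)})-\min_{\mathcal F_0}f\le\Delta$.
3. MFCQ holds on $\mathcal F_0$: for each $x\in\mathcal F_0$, some $d$ satisfies $\nabla g_i(x)^\top d<0$ for all $i\in[m]$ with $g_i(x)=0$.

In [1], compactness is needed only for the active-set variant. We use it only to make MFCQ uniform.

**Lemma 1.** There is $\Lambda\ge1$ such that $\|\nabla f\|\le\Lambda$ on $\mathcal F_0$ and, for every $x\in\mathcal F_0$ and $0<\kappa\le1/\Lambda$, some $x'$ satisfies
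$$\|x'-x\|\le\Lambda\kappa,\qquad f(x')\le f(x)+\Lambda\kappa,\qquad g_i(x')\le-\kappa\quad\forall i\in[m].$$

*Proof.* Shortening an MFCQ direction gives $\|d\|\le1$ with $g_i(x)+\nabla g_i(x)^\top d<0$ for all $i\in[m]$. The same $d$ works near $x$. By compactness, $d$ can therefore be chosen to make these quantities at most $-\sigma$, with one $\sigma>0$ for all of $\mathcal F_0$. For $t\le\min\{1,\sigma/L\}$ we get $g_i(x+td)\le-t\sigma+Lt^2/2\le-t\sigma/2$. Take $t=2\kappa/\sigma$ and $\Lambda$ large enough. ∎

### B. Background

Fix $\alpha>0$, $\beta,\gamma\in(0,1)$ and weights $0<\underline w\le w_i\le\bar w$. At a feasible $x$, the SS-QCQP direction is
$$u(x)=\arg\min_u\ \tfrac12\|u+\nabla f(x)\|^2\quad\text{s.t.}\quad\nabla g_i(x)^\top u+w_i\|u\|^2\le-\alpha g_i(x),\ \ i\in[m].\tag{1}$$
Put $\underline t=\min\{1,1/\alpha,2(1-\gamma)/L,2\underline w/L\}$. By [1, Theorem 1 and the proof of Lemma 3], $u=u(x)$ satisfies $\nabla f(x)^\top u\le-\|u\|^2$, and for $0\le t\le\underline t$,
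$$g_i(x+tu)\le(1-\alpha t)g_i(x),\qquad f(x+tu)\le f(x)+\gamma t\nabla f(x)^\top u.\tag{2}$$
These facts need only Lipschitz gradients along the step, because $u$ is the projection of $-\nabla f(x)$ onto a convex set containing $0$.

An *SS-QCQP iteration* moves to $x+tu$ for the first $t\in\{1,\beta,\beta^2,\dots\}$ that gives feasibility and the second inequality in (2). Thus $t\ge\beta\underline t$, and an iteration costs a bounded number of calls.

**Definition 1.** For $\epsilon\in(0,1]$, an *$\epsilon$-solution* is a point $x\in\mathcal F_0$ with $\|u(x)\|\le\epsilon$.

This is what SS-QCQP returns. Throughout, let
$$r_\epsilon=\max_{j\in[p]}\epsilon^{1/j}n^{-(j-1)/2},$$
and let $q$ be a maximizing index, so that $\mathcal N=1/(\epsilon r_\epsilon)$. The $j$th term is the positive root $r$ of $\prod_{a=1}^j(rn^{a-1})=\epsilon$. Comparing $q$ with $1$ and with $q\pm1$ gives
$$r_\epsilon^q\,n^{q(q-1)/2}=\epsilon,\qquad\epsilon\le r_\epsilon\le n^{1-q},\qquad r_\epsilon\ge n^{-q}\ \text{ if }q<p.\tag{3}$$

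## III. SAFE SEQUENTIAL POLYNOMIAL MODELS

SS-QCQP may spend one call per step of length $\epsilon$. We construct models that permit steps of length comparable to $r_\epsilon$ at the same average cost.

### A. Model Construction

Fix $r\le r_\epsilon$ and $0<\delta\le r^q/(pn^p)$. For $2\le a\le q$, estimate each entry of the symmetric tensor $\nabla^ag_i(x)$ by an $(a-1)$-fold forward difference of a component of $\nabla g_i$, with increment $\delta$. This difference quotient is an average of the true entry over $\mathcal B(x,p\delta)$. The tensor error is therefore at most $n^{a/2}Lp\delta\le Lr^q$. All orders up to $j$, for all $i$, are obtained from at most $(n+1)^{j-1}$ calls.

We keep a polynomial $P_i$ of degree at most $q$ for each $i=0,\dots,m$. A *refresh of order $j$ at $x$* replaces the derivatives of $P_i$ at $x$ of orders $0,\dots,j$ by their estimates, which are exact for orders $0$ and $1$. It leaves the higher derivatives unchanged. The $k$th refresh, $k\ge0$, has order
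$$j(k)=\max\{j\in[q]:\ n^{j-1}\text{ divides }k\}.$$

**Lemma 2 (Model Accuracy).** Suppose the refreshes occur at points $y_0,y_1,\dots$ with $\|y_{k+1}-y_k\|\le r$, and put $E=2^pL\epsilon/r_\epsilon$. After refresh $k$, each $g_i-P_i$ is null at $y_k$ and has an $E$-Lipschitz gradient on $\mathcal B(y_k,r)$. Refreshes $0,\dots,k$ use at most $2^p(n^{q-1}+k)$ calls.

*Proof.* Let $e_k$ be $g_i-P_i$ after refresh $k$. Set $E_{q+1}=L$ and $E_a=2rn^{a-1}E_{a+1}$. We show by downward induction on $a\in[q]$ that $\nabla^ae_k$ is $E_{a+1}$-Lipschitz on $\mathcal B(y_k,r)$ for all $k$. For $a=q$, this holds because $\deg P_i\le q$.

Assume it for some $a\ge2$, and round $k$ down to a multiple $k'$ of $n^{a-1}$. Refreshes $k'+1,\dots,k$ have order below $a$, so $\nabla^ae_{k'}=\dots=\nabla^ae_k$. This tensor has norm at most $Lr^q$ at $y_{k'}$. For $y\in\mathcal B(y_k,r)$, the polygon $y_{k'},\dots,y_k,y$ has at most $n^{a-1}$ segments, each inside the ball of radius $r$ about its first endpoint. Hence
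$$\|\nabla^ae_k(y)\|\le Lr^q+rn^{a-1}E_{a+1}\le E_a,$$
where we used $E_{a+1}\ge Lr^{q-a}$ and $r\le1$. This completes the induction. By (3), $E_2=(2r)^{q-1}Ln^{q(q-1)/2}\le E$.

Finally, order $j$ is used at most $1+k/n^{j-1}$ times, at a cost of at most $(2n)^{j-1}$ calls each. Summing over $j\in[q]$ gives the count. ∎

### B. Safeguarded Steps

Given a margin $\kappa>0$, the trial point at $x$ is a global solution of
$$\min_y\ P_0(y)\quad\text{s.t.}\quad\|y-x\|\le r,\quad P_i(y)\le-\kappa,\ \ i\in[m].\tag{4}$$
It is checked against the true functions before acceptance. The models are too coarse to certify $\|u\|\le\epsilon$. However, a rejection certifies that little descent is available nearby, and this forces SS-QCQP to stop quickly. A single doubling parameter $A$ replaces all unknown constants.

**Algorithm 1.** *Input:* feasible $x=x^{(0)}$, the order $p$, the tolerance $\epsilon$, and the SS-QCQP parameters. For $A=1,2,4,\dots$:

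1. Set $r=r_\epsilon/A^3$, $\kappa=\epsilon r/A^2$ and $k=0$.
2. Perform a refresh of order $j(k)$ at $x$, and solve (4).
3. If (4) has a solution $y$, this $y$ is feasible for (OPT), and $f(y)\le f(x)-\epsilon r/A$, then set $x:=y$ and $k:=k+1$, and return to Step 2.
4. Update $x$ by $\lceil1/\epsilon\rceil$ SS-QCQP iterations, returning $x$ as soon as $\|u(x)\|\le\epsilon$.

**Lemma 3.** If $A\ge\max\{2^pL,4\Lambda\}$ and Step 4 begins at $\bar x$, then
$$f(z)>f(\bar x)-2\epsilon r/A\qquad\forall z\in\mathcal F_0\cap\mathcal B(\bar x,r/2).$$

*Proof.* By Lemma 2, $|g_i-P_i|\le Er^2=2^pL\epsilon r/A^3\le\kappa$ on $\mathcal B(\bar x,r)$. Apply Lemma 1 to $z$ with margin $2\kappa$. The resulting $z'$ lies in $\mathcal B(\bar x,r)$, since $2\Lambda\kappa\le r/2$, and it is feasible for (4). So (4) has a solution $y$. It satisfies $g_i(y)\le P_i(y)+\kappa\le0$ for $i\in[m]$, and
$$f(y)\le f(z')+2\kappa\le f(z)+4\Lambda\kappa\le f(z)+\epsilon r/A.$$
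Since $y$ was rejected, $f(y)>f(\bar x)-\epsilon r/A$. The two inequalities give the claim. ∎

### C. Convergence Analysis

**Theorem 1 (Convergence Guarantee).** Under Assumption 1, the iterates of Algorithm 1 are feasible and their objective values strictly decrease. The algorithm returns an $\epsilon$-solution after at most
$$C(1+\Delta)\,\mathcal N_p(n,\epsilon)$$
oracle calls, where $C$ depends only on $p,L,\Lambda,\alpha,\beta,\gamma,\underline w$.

*Proof.* Step 3 and the line search enforce feasibility and descent. We claim that the algorithm returns in any round with
$$A\ge A^\star:=\max\{2^pL,\ 4\Lambda,\ 4/(\beta\gamma\underline t)\}.$$
Suppose not, and let Step 4 begin at $\bar x$. Each of its iterations has $\|u\|>\epsilon$. It therefore moves at least $\beta\underline t\epsilon$ and lowers $f$ by at least $\gamma\epsilon$ times the distance moved. The total length is at least $\beta\underline t\ge r/2$.

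Consider the iteration during which the accumulated length reaches $r/2$. Let it start at $x$, after length $l<r/2$, with direction $u$. Since $r/2-l\le\|u\|$, the inequalities (2) apply to
$$z=x+\underline t\,(r/2-l)\,u/\|u\|.$$
Thus $z\in\mathcal F_0\cap\mathcal B(\bar x,r/2)$ and $f(z)\le f(\bar x)-\gamma\underline t\epsilon r/2$. This contradicts Lemma 3.

Round $A$ accepts at most $A\Delta/(\epsilon r)=A^4\Delta\mathcal N$ trial points. By Lemma 2, it costs at most $C(n^{q-1}+A^4\Delta\mathcal N+1/\epsilon)$ calls. By (3), both $n^{q-1}$ and $1/\epsilon$ are at most $\mathcal N$. Summing over the rounds with $A\le2A^\star$ proves the theorem. ∎

**Remark 1 (Comparison with [1] and [4]).** Run Algorithm 1 for $\epsilon=1,\frac12,\frac14,\dots$, each time from the previous output. The costs sum geometrically, so after $k$ calls some iterate satisfies
$$\|u(x)\|^2=O\Big(\min_{j\in[p]}\big(n^{(j-1)/2}/k\big)^{2j/(j+1)}\Big).$$
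The term $j=1$ is the rate of [1]. On a given problem, $j=2$ gives $k^{-4/3}$ and $j=3$ gives $k^{-3/2}$. The bound of [4] corresponds to $k^{-8/7}$ for the squared KKT residual and requires LICQ. It also counts arithmetic operations, which ours does not. For $p=2$, our evaluation count is of smaller order than $\epsilon^{-7/4}$ when $n\ll\epsilon^{-1/2}$.

## IV. OPTIMALITY WITH MANY CONSTRAINTS

We now build an adversary that answers each of $N$ queries by extending a hidden path by one move. Sections IV-A and IV-B choose the path together with *masks*: smooth functions that are at least $1$ near the new part of the path and null at the queries made so far. Section IV-C constructs a function $F$ whose gradient is small only at the end of the path. Section IV-D uses the masks to write $F$ as an upper envelope of much smoother functions, which become the constraints.

The hard problem has $n+2$ variables $(\tau,x,s)$ with $x\in\mathbb R^n$. This changes $\mathcal N$ only by a constant factor. Until Theorem 2, constants depend only on $p$ unless stated otherwise. We assume that $n$ is large and that $\log N\le cn$ for a small $c$.

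### A. Spaces of Polynomials

For $h\ge1$ and $i\ge2$, put $\pi_i=h^{(i-1)(i-2)/2}$. Thus $\pi_2=1$ and $\pi_{i+1}/\pi_i=h^{i-1}$.

**Definition 2.** Let $2\le a\le q+1$. A linear space $V$ of polynomials of degree at most $q+1$ is *$(a,\vartheta)$-rich at $z$* if $\dim V\ge\vartheta n^a$ and every nonzero $\psi\in V$ satisfies
$$\nabla^a\psi(z)\ne0,\qquad\vartheta\pi_i|\nabla^i\psi(z)|\le\pi_a|\nabla^a\psi(z)|\quad\forall i>a.$$

A query removes at most $n+1$ dimensions, so richness survives about $n^{a-1}$ queries. The next lemma shows that a random move produces both a mask and rich spaces of all lower orders.

**Lemma 4.** For each $\vartheta\in(0,1)$ there are $\vartheta'\in(0,\vartheta/16)$ and $C$, depending only on $\vartheta$ and $p$, with the following property. Let $n\ge1/\vartheta'$, let $V$ be $(a,\vartheta)$-rich at $z$, and let $v$ be uniform on the unit sphere of a subspace $H$ of codimension at most $\vartheta'n$. With probability at least $1-1/(2p)$, the following hold for all $0<d\le\vartheta'h^{a-1}$.

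1. Some $\psi\in V$ is at least $1$ on $\mathcal B(z+dv,\vartheta'd)$. Moreover, $|\nabla^i\psi(z+dv)|$ is at most $Cd^{-i}$ for $i\le a$, and at most $Cd^{-a}\pi_a/\pi_i$ for $i>a$.
2. If $d\ge h^{a-2}$ and $2\le b<a$, some subspace of $V$ is $(b,\vartheta')$-rich at every point of that ball.

*Proof.* Keep only those $\psi\in V$ for which $\nabla^i\psi(z)=0$ for $i<a$ and for which $T=\nabla^a\psi(z)$ vanishes on contraction with any vector of $H^\perp$. These are at most $2n^{a-1}+\vartheta'n^a$ linear conditions. Since $T$ determines $\psi$, the remaining tensors form a space $\mathcal T$ of dimension at least $\vartheta n^a/2$.

Fix $0\le b<a$ and put $e=a-b$. Let $\xi$ be a standard Gaussian vector in $H$, and let $n'=\dim H$. For a symmetric $e$-tensor $T'$ on $H$, the Hermite component of degree $e$ of $T'[\xi]^e$ has second moment $e!\,|T'|^2$. Also,
$$\mathbb E\|\xi\|^{2e}=n'(n'+2)\cdots(n'+2e-2)\le e!\,n^e.$$
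The norm and direction of $\xi$ are independent. Applying these facts to the slices of $T$ gives $\mathbb E|T[v]^e|^2\ge n^{-e}|T|^2$.

Define $\Phi_vT=T[v]^e$ on $\mathcal T$, and let $\varphi(v)$ be $n^{-b/2}$ times the Hilbert–Schmidt norm of $\Phi_v$. Then $\mathbb E\varphi^2\ge\vartheta/2$. The map $\Phi_v-\Phi_{v'}$ has rank at most $n^b$ and norm at most $e\|v-v'\|$, so $\varphi$ is $e$-Lipschitz. By the Poincaré inequality on the sphere, its variance is at most $e^2/(n'-1)$. For small $\vartheta'$, Chebyshev's inequality therefore gives $\varphi^2\ge\vartheta/4$ for all $b$ at once, with the required probability.

On this event, $\Phi_v$ has at most $n^b$ nonzero singular values, each at most $1$, whose squares sum to at least $\vartheta n^b/4$. So there is a subspace $\mathcal T_b\subseteq\mathcal T$ with
$$\dim\mathcal T_b\ge\vartheta n^b/8,\qquad|T[v]^{a-b}|\ge\sqrt{\vartheta/8}\,|T|\quad\forall T\in\mathcal T_b.$$

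Let $y\in\mathcal B(z+dv,\vartheta'd)$, and expand $\psi$ about $z$. Using richness and $d\pi_j/\pi_{j+1}\le\vartheta'$ for $j\ge a$, we obtain
$$\Big|\nabla^i\psi(y)-\frac{d^{a-i}}{(a-i)!}T[v]^{a-i}\Big|\le C\vartheta'd^{a-i}|T|\ \ (i\le a),\qquad|\nabla^i\psi(y)|\le C\frac{\pi_a}{\pi_i}|T|\ \ (i>a),$$
with $C$ independent of $\vartheta'$.

For Part 1, choose $T\in\mathcal T_0$ with $T[v]^a=2\,a!\,d^{-a}$, and take $\vartheta'$ small.

For Part 2, each $T\in\mathcal T_b$ gives $|\nabla^b\psi(y)|\ge cd^{a-b}|T|$ when $\vartheta'$ is small. Since $d\ge h^{a-2}$, we have $d^{b-i}\le\pi_b/\pi_i$ for $b<i\le a$. Hence $|\nabla^i\psi(y)|\le C(\pi_b/\pi_i)|\nabla^b\psi(y)|$ for all $i>b$. This is the required richness once $\vartheta'\le1/C$. ∎

### B. The Hidden Path

Set $\theta_{q+1}=1/(p+1)!$. For $a=q+1,\dots,2$, let $\theta_{a-1}$ be the number $\vartheta'$ that Lemma 4 assigns to $\vartheta=\theta_a/2$. Put $\theta=\theta_1\le1/64$ and $\eta=\theta^2/16$. Fix an integer $B$ with $2B^{-1/4}\le\eta^2$, and let $h=B^\ell$ be the largest power of $B$ not exceeding $\theta n/4$. Define
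$$S=\min\{1/r_\epsilon,h^q\},\qquad K=S^{q-1}/\pi_{q+1}.$$
By (3), $S\ge h^{q-1}$, so
$$1/\pi_i\le KS^{2-i}\qquad(2\le i\le q+1).\tag{5}$$
In particular, $K\ge1$.

For $k\ge0$, let $R_k=B^{(3k+k^*)/4}$, where $k^*$ is the largest of $0,\ell,\dots,q\ell$ not exceeding $k$. Then
$$R_{k+1}\ge B^{3/4}R_k,\quad B^{3k/4}\le R_k\le B^k,\quad R_{j\ell}=h^j\ \ (0\le j\le q),\quad\sum_kR_k/B^k\le C.\tag{6}$$

Let $J$ be the least integer with $B^J>N$. For $t\in[N]$, the *level* $k(t)$ is the largest $k$ such that $B^k$ divides $t$. Write $[t]_k$ for $t$ rounded down to a multiple of $B^k$. The path is
$$z_0=0,\qquad z_t=z_{t-1}+R_{k(t)}v_t,\qquad\|v_t\|=1.$$

**Lemma 5 (Masks).** Let points $x_1,\dots,x_N\in\mathbb R^n$ arrive one at a time. After seeing $x_t$, one can choose $v_t$ so that
$$\|z_t-z_{[t]_k}\|\le\eta^2R_k\qquad\forall k\ge0,\tag{7}$$
and so that the following holds. For each $d\in[\theta/4,R_{k(t)}]$, there is a smooth $\psi$ that is null at $x_1,\dots,x_t$, is at least $1$ on $\mathcal B(z_{t-1}+dv_t,\theta d)$, and satisfies on all of $\mathbb R^n$
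$$|\psi|\le CKS^2,\qquad d^2\|\nabla^i\psi\|\le CKS^{2-i}\quad(2\le i\le p+1).\tag{8}$$

*Proof.* Before move $t$, put $t_a=[t-1]_{(a-1)\ell}$ for $2\le a\le q+1$. We maintain spaces $V_a$ with two properties:

- $V_a$ is $(a,\theta_a)$-rich at every point of $\mathcal B(z_{t_a},\theta h^{a-1})$.
- Its members are null at $x_j$ for $t_{q+1}<j\le t_a$.

Initially, $V_a$ consists of the homogeneous polynomials of degree $a$. This space has dimension at least $n^a/a!$ and is rich everywhere.

*Choice of direction.* Let $V_a'$ consist of the members of $V_a$ that are also null at $x_j$ for $t_a<j\le t$. This removes at most $(n+1)h^{a-1}\le\theta n^a/2$ dimensions. By (7) for $t-1$, the space $V_a'$ is $(a,\theta_a/2)$-rich at $z_{t-1}$.

Let $H$ be the orthogonal complement of the $J\le\theta n$ vectors $z_{t-1}-z_{[t-1]_k}$, $k\in[J]$, and draw $v$ uniformly from its unit sphere. For a unit vector $e$, the event $v^\top e\ge1/2$ has probability at most $\exp(-\dim H/8)$ [15, Lemma 2.2]. Since $Ne^{-n/16}<1/2$, some $v=v_t$ satisfies the conclusions of Lemma 4 for all $V_a'$, together with $v_t^\top(x_j-z_{t-1})\le\frac12\|x_j-z_{t-1}\|$ for all $j\le t$. The latter implies
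$$\|x_j-z_{t-1}-dv_t\|>d/2\qquad\forall j\le t,\ d>0.\tag{9}$$
By orthogonality and (6), for $k\le J$,
$$\|z_t-z_{[t]_k}\|^2\le\sum_{j<k}B^{k-j}R_j^2\le2B^{-1/2}R_k^2.$$
For $k>J$ we have $[t]_k=[t]_J=0$. This proves (7).

*Masks.* Let $y=z_{t-1}+dv_t$. Let $\chi$ be a fixed smooth radial function that equals $1$ on $\mathcal B(0,1)$ and vanishes outside $\mathcal B(0,2)$. The operator norms of its derivatives are bounded independently of $n$. If $d\ge\theta S$, take $\psi(x)=\chi(8(x-y)/d)$. It is null at the queries by (9), and it satisfies (8).

If $d<\theta S$, let $a\ge2$ be least with $d\le\theta h^{a-1}$. Then $a\le q+1$ and $d\ge\theta h^{a-2}/4$. Part 1 of Lemma 4 gives $\psi_0\in V_a'$ with $d^2|\nabla^i\psi_0(y)|\le C/\pi_i$ for $i\ge2$. By (5), and by $d\le S$ for $i=0,1$,
$$d^2|\nabla^i\psi_0(y)|\le CKS^{2-i}\qquad\forall i\ge0.$$
Taylor's formula extends these bounds to $\mathcal B(y,S)$. Hence $\psi(x)=\psi_0(x)\chi(8(x-y)/S)$ satisfies (8) and is at least $1$ on $\mathcal B(y,\theta d)$. It is null at $x_j$ for $t_{q+1}<j\le t$, because $\psi_0$ is. By (7), its support lies in $\mathcal B(z_{t_{q+1}},h^q/2)$. By (9) for move $t_{q+1}$, that ball contains no $x_j$ with $j\le t_{q+1}$.

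*Update.* If $k(t)\ge q\ell$, reset all $V_a$ to their initial values. Otherwise, choose $a$ with $(a-2)\ell\le k(t)<(a-1)\ell$. Only the indices $t_b$ with $b<a$ change, and they become $t$. By (6), $h^{a-2}\le R_{k(t)}\le\theta h^{a-1}$. Part 2 of Lemma 4, applied to $V_a'$ with $d=R_{k(t)}$, supplies the new spaces $V_b$. ∎

### C. A Function That Follows the Path

Let $\iota(s)=(1+e^{1/s-1/(1-s)})^{-1}$ on $(0,1)$, extended by $0$ on the left and by $1$ on the right. It is smooth, and $\iota(1-\iota)\le\iota'\le8$. From now on we take $\chi(x)=1-\iota(\|x\|-1)$, so that
$$\|\nabla\chi\|\ge\chi(1-\chi).\tag{10}$$
The *well* with center $z$, radius $\rho$ and depth $D\ge0$ is the function $D\chi((x-z)/\rho)$.

We regard the variable $\tau$ as a clock. At each time there is one *active* well and at most one *parked* well of each level $j\in[J]$. Let $W(\tau,\cdot)$ be their sum. Put $\bar R=\eta R_J$, and assume $\bar R\ge S$; this is verified in Theorem 2.

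At $\tau=0$ there is only the active well, with center $0$, radius $\bar R$ and depth $9\bar R$. It then passes through stages of three kinds. A stage of level $j$ lasts $R_j$ time units, and the quantities it changes are interpolated with the profile $\iota$.

- **Travel$(j)$**, in move $t$: the center goes to $z_{t-1}+R_jv_t$, and the radius goes to $\eta R_j$.
- **Absorb$(j)$**: the depth of the parked well of level $j$ is transferred to the active well. The empty well is then deleted.
- **Shed$(j)$**: at the start, the active well keeps depth $\eta R_j$ and leaves the rest in a parked well of level $j$ with the same center and radius. The active radius then goes from $\eta R_j$ to $\eta R_{j-1}$.

Move $0$ consists of Shed$(J)$, …, Shed$(1)$. A move $t\in[N]$ of level $k$ consists of
$$\text{Travel}(0),\ \text{Absorb}(1),\ \text{Travel}(1),\dots,\text{Absorb}(k),\ \text{Travel}(k),\ \text{Shed}(k),\dots,\text{Shed}(1).$$
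After move $t$, the active well has center $z_t$ and radius $\eta$. The parked well of level $j$ has center $z_{[t]_j}$ and radius $\eta R_j$.

Let move $N$ end at time $\tau_N$. In addition to the changes above, the active depth grows at a rate $\omega(\tau)\in[0,2]$. This rate equals $2$ on $[-3\bar R,\tau_N]$ and is switched off, with the profile $\iota$, over one time unit on either side. Nothing else changes outside $[0,\tau_N]$.

The active well always has $D\ge\rho$. Indeed, this holds for $\tau\le0$ and at the start of each Shed stage, and $\rho$ grows at rate at most $8\eta\le2$. So the Shed stages are well defined. The function $W$ is smooth, and its depths and radii do not depend on the vectors $v_t$.

With $\zeta(s)=2\int_0^s\iota$, define
$$U(\tau,x)=\tau+\bar R\,\zeta\Big(\sqrt{1+\|x\|^2/\bar R^2}-\tau/\bar R-3\Big),\qquad F=U-W.$$
Then $U(0,0)=0$, $|\partial_\tau U|\le1$, and $\|\nabla^iU\|\le C\bar R^{1-i}$ for $1\le i\le p+1$. Moreover, $U\ge\max\{\tau,\,2\|x\|-\tau-8\bar R\}$, so $U$ is coercive and $U\ge-4\bar R$.

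**Lemma 6.** Every well satisfies $D\le C\rho^{4/3}$, and at each time $\sum D/\rho^2\le C$, summed over the wells present. Moreover, $0\le W\le CN$, $\|\nabla^2F\|\le C$, and
$$\|\nabla F(\tau,x)\|\ge c\qquad\text{whenever }x\notin\mathcal B(z_N,2\eta).$$

*Proof.* *Depths.* For $j<J$, consider a period that runs from the start of a Shed$(j+1)$ to the start of the next Absorb$(j+1)$, or to $\tau_N$ if there is none. After its first stage, it contains only stages of levels $i\le j$, at most $6B^{j+1-i}$ of each level. By (6), it lasts at most $CB^j$.

The active well and the parked wells of levels at most $j$ begin this period with total depth $\eta R_{j+1}$. Their total depth therefore stays below $CB^j$. The same count over the whole schedule bounds the total of all depths by $CB^J\le CN$.

For $j<J$, stages and parked wells of level $j$ occur only in such periods. For every $j$, the radii involved are at least $cB^{3j/4}$. This gives $D\le C\rho^{4/3}$, which clearly persists outside $[0,\tau_N]$. Summing over the levels gives $\sum D/\rho^2\le C$.

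Let $\nu\ge0$ be the rate of transfer during Absorb$(j)$, and put $\nu=0$ at other times. Then $\nu\le CB^j/R_j$. At the start of Absorb$(j)$, the active well holds all the depth gained since the last Shed$(j)$. That interval contains $B^j$ stages Travel$(0)$, so $D\ge B^j$. Consequently the active well always satisfies
$$2+\nu\le CD/\rho.\tag{11}$$

*Hessian.* The center and radius of the active well have speed at most $C$ and acceleration at most $C/\rho$. At most two depths change at a time, with $|\dot D|\le C\rho^{1/3}$ and $|\ddot D|\le C$. Together with $\sum D/\rho^2\le C$, this bounds $\nabla^2F$.

*Nesting.* During move $t\ge1$, a parked well of level $j$ that was shed in this move is concentric with the active well. Any other parked well of level $j$ has center $z_{[t-1]_j}$, and while it exists, the active support lies in $\mathcal B(z_{t-1},2R_{j-1})$. By (7) and $\eta^2R_j+2R_{j-1}\le\eta R_j$, such a parked well has its full depth on the whole active support. During move $0$ all wells are concentric. Taking $j=J$ also shows that all supports lie in $\mathcal B(0,2\bar R)$.

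*Gradient.* Let $X=\chi((x-z)/\rho)$ be the profile of the active well. Put $\mathfrak g=\|\nabla_xF\|$, and write $\zeta'$ for the derivative of $\zeta$ at its argument in $U$. Note that $\zeta'=2$ for $\tau\le-3\bar R$.

If $\tau\le0$ and $\|x\|\le\bar R$, then $\partial_\tau F=1-\zeta'-\omega\le-1$, and we are done. Everywhere else,
$$\zeta'\le2\mathfrak g,\qquad D\|\nabla_xX\|\le\mathfrak g.\tag{12}$$
For $\tau\le0$, this holds because $\nabla_xU$ and $-\nabla_xW$ are nonnegative multiples of $x$. For $\tau\ge0$, it follows from nesting and from $\zeta'=0$ on $\mathcal B(0,2\bar R)$.

If $\tau\le-3\bar R$, then (12) gives $\mathfrak g\ge1$. Otherwise, since $|\partial_\tau X|\le C\|\nabla_xX\|$, (12) yields
$$\big|\partial_\tau F-\big(1-\omega X+\nu(Y-X)\big)\big|\le C\mathfrak g.$$
Here $Y$ is the profile of the well being absorbed, if there is one, and $Y=1$ wherever $X>0$.

**Case 1:** $X\le1/4$. Then $\partial_\tau F\ge1/2-C\mathfrak g$.

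**Case 2:** $X>1/4$. Since $x\notin\mathcal B(z_N,2\eta)$, we have $\tau\le\tau_N$ and $\omega=2$. By (10)–(12), $(2+\nu)(1-X)\le C\mathfrak g$. Hence $\partial_\tau F\le-1+C\mathfrak g$.

In both cases, $|\partial_\tau F|+C\mathfrak g\ge1/2$. ∎

A parked well is *owned* by the move that shed it. The active well is owned by the current move, taken to be move $0$ for $\tau\le0$ and move $N$ for $\tau\ge\tau_N$.

We assign a mask $\psi$ to each well with owner $t$, center $z$ and radius $\rho$. If $t=0$, take $\psi\equiv1$. Otherwise, $z=z_{t-1}+dv_t$ with $0\le d\le R_{k(t)}$ and $\rho\le\eta\max\{1,d\}$. If $d\ge\theta/4$, take the mask of Lemma 5 for this $d$. If $d<\theta/4$, take the mask of move $t-1$ centered at $z_{t-1}$, or $\psi\equiv1$ if $t=1$.

In every case, $\psi\ge1$ on $\mathcal B(z,3\rho)$, $\psi$ is null at $x_1,\dots,x_{t-1}$, and (8) holds with $\rho$ in place of $d$. By Lemma 6, the wells present at any one time satisfy
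$$\sum D\,\sup\|\nabla^i\psi\|\le CKS^{2-i}\qquad(2\le i\le p+1).\tag{13}$$

### D. From Wells to Constraints

Fix a time. List its wells $W_1,\dots,W_l$ in order of increasing owner, with depths $D_j$ and masks $\psi_j$. By Lemma 6 and (13), we can fix $M=CK$ such that
$$M\ge1+2\sup\|\nabla^2F\|+2\sum_j\big(\sup\|\nabla^2W_j\|+D_j\sup\|\nabla^2\psi_j\|\big).$$
For $y\in\mathbb R^n$, let $e^0_y(x)=\frac M2\|x-y\|^2$, and define recursively
$$\sigma_j(y)=\max_{x\in\operatorname{supp}W_j}\frac{\max\{0,\,W_j(x)-e_y^{j-1}(x)\}}{\psi_j(x)},\qquad e_y^j=e_y^{j-1}-W_j+\sigma_j(y)\psi_j.$$
Wells of depth zero are omitted. Let $\Gamma>2\bar R$ be so large that $\frac M2(\Gamma-2\bar R)^2$ exceeds the bound on $W$ in Lemma 6.

**Lemma 7.** We have $0\le\sigma_j\le D_j$ and $e_y^l\ge0$. Each $x\in\mathcal B(0,\Gamma)$ is a zero of $e^l_y$ for some $y\in\mathcal B(0,\Gamma)$. For $x$ and $y$ in this ball, $e_y^l(x)$ is Lipschitz in $y$ with constant $2M\Gamma\prod_j(1+\sup|\psi_j|)$.

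*Proof.* We show inductively that $e_y^j$ is $M/2$-strongly convex with minimum $0$. Since $e_y^{j-1}\ge0$ and $\psi_j\ge1$ on the support of $W_j$, we have $\sigma_j\le D_j$. Strong convexity then follows from the choice of $M$.

If $\sigma_j=0$, then $0\le e_y^j\le e_y^{j-1}$, so the minimum is $0$. If $\sigma_j>0$, then $e^j_y$ is nonnegative on a neighborhood of $\operatorname{supp}W_j$ and vanishes at a point of that support. By convexity, this local minimum is global.

For the Lipschitz bound, note that $|\sigma_j(y)-\sigma_j(y')|\le\sup_{\mathcal B(0,\Gamma)}|e_y^{j-1}-e_{y'}^{j-1}|$, and use induction on $j$. In particular, each $\sigma_j$ is continuous. By strong convexity, so is the unique zero $Z(y)$ of $e_y^l$.

When $\|y\|=\Gamma$, all $\sigma_j(y)$ vanish and $Z(y)=y$. By Brouwer's no-retraction theorem, the image of $\mathcal B(0,\Gamma)$ under $Z$ contains $\mathcal B(0,\Gamma)$. ∎

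For a time $\hat\tau$ and a point $y$, use the wells present at $\hat\tau$ to define
$$\begin{aligned}G_{\hat\tau,y}(\tau,x)&=F(\hat\tau,x)-e_y^l(x)-\tfrac M2(\tau-\hat\tau)^2\\&=U(\hat\tau,x)-\tfrac M2\|x-y\|^2-\tfrac M2(\tau-\hat\tau)^2-\sum_j\sigma_j(y)\psi_j(x).\end{aligned}\tag{14}$$
The wells cancel in the second expression, so the path enters only through multiples of masks.

**Theorem 2 (Matching Lower Bound).** There are $c,C>0$, depending only on $p,\alpha,\bar w$, with the following property. Let $\Delta\ge1$, $\epsilon\le c$ and $n\ge C\log(\Delta/\epsilon)$. Consider the problems on $\mathbb R^n$ with a linear objective and finitely many constraints that satisfy Assumption 1 with $L=1$ and Lemma 1 with $\Lambda=1$. Every deterministic method that returns an $\epsilon$-solution for all these problems makes at least
$$c\,\Delta\,\mathcal N_p(n,\epsilon)$$
oracle calls on one of them.

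*Proof.* As noted above, we may work in dimension $n+2$. Let $N=\lfloor c_1\Delta/(\epsilon r_\epsilon)\rfloor$, with $c_1$ chosen below. The hypothesis on $n$ gives the standing condition $\log N\le cn$. Since $r_\epsilon\ge\epsilon$, for small $\epsilon$ we also have $\bar R\ge\eta N^{3/4}\ge1/r_\epsilon\ge S$.

*The envelope.* Consider the sup-convolution [16] in the clock variable,
$$\tilde F(\tau,x)=\max_{\hat\tau}\big\{F(\hat\tau,x)-\tfrac M2(\tau-\hat\tau)^2\big\}.$$
The unique maximizer satisfies $\tau^*=\tau+\partial_\tau F(\tau^*,x)/M$, so it is $3$-Lipschitz in $(\tau,x)$. Also, $\nabla\tilde F(\tau,x)=\nabla F(\tau^*,x)$. Thus $\nabla\tilde F$ is $C$-Lipschitz, and by Lemma 6 there is $c_0=c_0(p)>0$ with
$$\|\nabla\tilde F(\tau,x)\|\ge c_0\qquad\text{whenever }x\notin\mathcal B(z_N,2\eta).\tag{15}$$
Moreover, $\tilde F(0,0)\le1$, and every function (14) lies below $\tilde F$. So does $G_*=U-CN$, where $CN$ is the bound on $W$.

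The set $Q=\{G_*\le1\}$ is compact and independent of the path. Enlarge $\Gamma$ so that $\|x\|\le\Gamma$ on $Q$. On $Q$, the maximizer $\tau^*$ is bounded independently of the path, because $\frac M2(\tau-\tau^*)^2\le|\tau-\tau^*|+CN$. Replacing $\tau^*$ by $\hat\tau$ loses at most $M(\hat\tau-\tau^*)^2$. By (8) and $l\le J+1$, the Lipschitz constant in Lemma 7 is also bounded independently of the path.

Hence, for any $\delta_0>0$, we can fix *in advance* a finite grid of pairs $(\hat\tau,y)$ such that the maximum of the corresponding functions (14) is at least $\tilde F-\delta_0$ on $Q$. Let $G_1,\dots,G_m$ be these functions together with $G_*$. By (13) and $\bar R\ge S$,
$$\|\nabla^iG_j\|\le CKS^{2-i}\qquad(2\le i\le p+1).$$

*The problem.* Write $\xi=(\tau,x)$. For constants $A_1,A_2\ge1$, put $\mu=A_1A_2\epsilon r_\epsilon$ and $\hat G_j(\xi)=\mu G_j(\xi/(A_2r_\epsilon))$. Define $\hat F$ from $\tilde F$ in the same way, and take $\delta_0=\epsilon^2/\mu$. The hard problem is
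$$\min_{\xi,s}\ s\quad\text{s.t.}\quad\hat G_j(\xi)-s\le0,\ \ j\in[m],$$
with feasible starting point $(0,\mu)$. By (3) and $h\ge cn$,
$$\epsilon r_\epsilon^{1-i}KS^{2-i}\le C(r_\epsilon S)^{q+1-i}\le C\qquad(2\le i\le p+1).$$
For the last inequality, note that $r_\epsilon S\le1$ always, and $r_\epsilon S\ge c$ when $q<p$. Therefore $\|\nabla^i\hat G_j\|\le CA_1/A_2$.

Given $A_1$, choose $A_2$ so that these bounds are at most $1$ and $\nabla\hat F$ is $1$-Lipschitz. The set $\mathcal F_0$ lies over $A_2r_\epsilon Q$ and is compact. The initial gap is at most $C\mu N$, which is at most $\Delta$ for small $c_1$. Increasing $s$ verifies MFCQ, and verifies Lemma 1 with $\Lambda=1$.

*The answers.* Let $x_t$ be the $x$-component of the $t$th query, divided by $A_2r_\epsilon$. On receiving it, choose $v_t$ and its masks by Lemma 5. Each $\sigma_j$ depends only on the first $j$ wells and masks in its list. So all terms of (14) with owner at most $t$ are now determined. Terms with a later owner will be null at $x_t$, whatever the later queries are. We can therefore answer with the exact values and gradients of the final problem.

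Suppose the method stops after fewer than $N$ calls. Treat its output as all the remaining queries, including the $N$th. The mask of move $N$ centered at $z_N$ vanishes at $x_N$ and is at least $1$ on $\mathcal B(z_N,\theta)$. So (15) applies, and the output $(\xi,s)$ satisfies
$$\|\nabla\hat F(\xi)\|\ge c_0A_1\epsilon.\tag{16}$$

*The output is not an $\epsilon$-solution.* Suppose it is, and let $u=(u_\xi,u_s)$ solve (1) there. Put $b_j=\hat F(\xi)-\hat G_j(\xi)$. The function $\hat F-\hat G_j$ is nonnegative and has a $2$-Lipschitz gradient, so
$$\|\nabla\hat F(\xi)-\nabla\hat G_j(\xi)\|\le2\sqrt{b_j}.$$
By the choice of the grid, some index $j_0$ has $b_{j_0}\le\epsilon^2$. If constraint $j$ of (1) is active, subtracting constraint $j_0$ from it gives
$$\alpha(b_j-b_{j_0})\le(\nabla\hat G_j-\nabla\hat G_{j_0})^\top u_\xi+\bar w\epsilon^2\le2\epsilon\sqrt{b_j}+(2+\bar w)\epsilon^2.$$
Thus $\sqrt{b_j}\le C'\epsilon$, where $C'$ depends only on $\alpha$ and $\bar w$.

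Problem (1) is strictly feasible, so it has multipliers $\lambda_j\ge0$, supported on its active constraints. They satisfy
$$\sum_j\lambda_j=1+\Big(1+2\sum_j\lambda_jw_j\Big)u_s,\qquad\sum_j\lambda_j\nabla\hat G_j(\xi)=-\Big(1+2\sum_j\lambda_jw_j\Big)u_\xi.$$
For small $\epsilon$, the first equation forces $\sum_j\lambda_j\in[1/2,2]$. The second then gives $\|\nabla\hat F(\xi)\|\le C''\epsilon$, where $C''$ also depends only on $\alpha$ and $\bar w$. Choosing $A_1>C''/c_0$ contradicts (16). ∎

**Remark 2 (Scope).** The grid has exponentially many points. Theorem 2 therefore identifies the best bound that holds uniformly in $m$, as the bounds of Theorem 1 and of [1] do. It does not exclude better bounds for small $m$.

## V. PRACTICAL IMPLEMENTATION

Solving (4) globally can take exponential time, and Algorithm 1, like the line search of [1], may probe infeasible points. Both features can be removed if $L$ is known and the goal is a small KKT residual. We run SS-QCQP on upper models of the kind used in [5]. A similar pair of bounds, for an exact higher-order oracle and convex constraints, appears in [12].

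Take $r=r_\epsilon$. After the refresh at $x$, set $\bar P_i=P_i+\frac E2\|\cdot-x\|^2$. By Lemma 2 and (3), on $\mathcal B(x,r)$ we have
$$0\le\bar P_i-g_i\le2^pL\epsilon,\qquad\|\nabla\bar P_i-\nabla g_i\|\le2^{p+1}L\epsilon,\tag{17}$$
and $\nabla\bar P_i$ is Lipschitz with constant $\bar L=(1+2^{p+1})L$. Let $\bar u$ be the direction (1) for the functions $\bar P_i$. Let $\bar t$ be $\underline t/2$, computed with $\bar L$ in place of $L$.

**Algorithm 2.** Start from $x=x^{(0)}$. For $k=0,1,\dots$:

1. Perform a refresh of order $j(k)$ at $x$, and set $y=x$.
2. If $\|\bar u(y)\|\le\epsilon$, return $y$. Otherwise, set $y:=y+\min\{\bar t,\ r/(2\|\bar u(y)\|)\}\,\bar u(y)$.
3. Repeat Step 2 until the steps taken since the refresh have total length at least $r/2$. Then set $x:=y$.

**Theorem 3.** Under Assumption 1, all points $x,y$ of Algorithm 2 are feasible, and $f(x)$ strictly decreases. After at most $C(1+\Delta)\mathcal N_p(n,\epsilon)$ calls and $C(1+\Delta)\epsilon^{-2}$ convex QCQPs, it returns a point $y$ for which some $\lambda\ge0$ satisfies
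$$\Big\|\nabla f(y)+\sum_{i=1}^m\lambda_i\nabla g_i(y)\Big\|+\sum_{i=1}^m\lambda_i|g_i(y)|\le C\epsilon.$$
Here $C$ depends only on $p,L,\Lambda$ and the SS-QCQP parameters. If $x^{(0)}$ is strictly feasible, all calls can be made at feasible points.

*Proof.* Each step has length at most $r/2$, so $y$ stays in $\mathcal B(x,r)$. By (2) and (17), $g_i(y)\le\bar P_i(y)\le0$ for $i\in[m]$. Also, $f(y)\le\bar P_0(y)\le f(x)-\gamma\epsilon l$, where $l$ is the length traveled since the refresh. The total length is therefore at most $\Delta/(\gamma\epsilon)$.

Each completed value of $k$ accounts for length at least $r/2$. Each step accounts for length at least $\min\{\bar t\epsilon,r/2\}\ge c\epsilon$. Together with Lemma 2, this gives both counts.

At termination, the Fritz John conditions of the QCQP give $\mu_0,\dots,\mu_m\ge0$, summing to $1$, with
$$\sum_{i\ge0}\mu_i\nabla\bar P_i=-\Big(\mu_0+2\sum_{i\ge1}\mu_iw_i\Big)\bar u,\qquad\alpha\sum_{i\ge1}\mu_i|\bar P_i|=\sum_{i\ge1}\mu_i\big(\nabla\bar P_i^\top\bar u+w_i\|\bar u\|^2\big).$$
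Using $\|\bar u\|\le\epsilon$, $\|\nabla f(y)\|\le\Lambda$ and (17), we obtain
$$\Big\|\sum_{i\ge0}\mu_i\nabla g_i(y)\Big\|+\sum_{i\ge1}\mu_i|g_i(y)|\le C\epsilon.$$
Apply Lemma 1 at $y$ with $\kappa=1/((L+1)\Lambda^2)$ to get $y'$. Taylor's inequality gives
$$-C\epsilon-\kappa/2\le\sum_{i\ge0}\mu_i\big(g_i(y')-g_i(y)\big)\le\mu_0\Lambda\kappa-(1-\mu_0)\kappa+C\epsilon.$$
If $\epsilon$ is below a constant, then $\mu_0\ge1/(4+4\Lambda)$, and we take $\lambda_i=\mu_i/\mu_0$. Otherwise, $\lambda=0$ suffices.

Finally, since $\alpha\bar t<1$, (2) preserves strict feasibility. Calls are made only during refreshes. After the call at $x$, reduce $\delta$ until
$$g_i(x)+p\delta\|\nabla g_i(x)\|+L(p\delta)^2/2\le0\qquad\forall i\in[m].$$
All finite-difference points are then feasible, and Lemma 2 is unaffected. ∎

## VI. CONCLUSION

With $p$ Lipschitz derivatives, the $O(\epsilon^{-2})$ guarantee of SS-QCQP improves to $O(\min_{j\le p}n^{(j-1)/2}\epsilon^{-(j+1)/j})$ first-order evaluations. The stopping test, anytime feasibility and monotonic descent are all retained. For deterministic methods in at least logarithmic dimension, this is the exact order of the worst-case complexity over all numbers of constraints.

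We have not settled the complexity for randomized methods or for a prescribed small number of constraints. We also do not know whether the stopping test of Theorem 1 can be met at this rate with convex subproblems alone. The effect of rounding errors on the nested finite differences remains to be studied.
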